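# The Size of Stable Fourier Sketches for Diagonal Gaussian Mixtures with Unknown Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Mixture Model (GMM) can be learned from a sketch made of a few samples of the characteristic function, provided the frequencies suit the scales of the data. We determine the cost of fixing the frequencies when these scales are unknown. The model consists of mixtures of $K$ diagonal Gaussians in dimension $d\ge 1.71\log_2(2K)$, with means in $[-1,1]^d$, standard deviations in $[1/\kappa,1]$, and no separation assumption.

For fixed $K$, recovery in total variation with error at most $B$ times the worst-case noise on the sketch needs, and is achieved with, $\Theta\big((d\log\kappa/\log B)^{\rho_K}\big)$ frequencies. This holds for $B$ between a large power of $2d$ and a small power of $\kappa$. The integer $\rho_K$ is characterized exactly by a border rank problem, and lies between $1.29\log_2K-2$ and $1.71\log_2(2K)$. If a fixed additive error is tolerated, the analogous exponent is $\lfloor\log_2K\rfloor+1$. Removing the additive error therefore changes the exponent, already for three components.

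We also show that, for fixed $K$ and $d$, the best constant with which the Maximum Mean Discrepancy of a normalized kernel can dominate total variation on this model is of order $(\log\kappa)^{\rho_K/2}$.

*Keywords:* compressive learning, sketching, Gaussian mixture model, lower bounds, border rank.

## 1 Introduction

Compressive learning replaces a dataset by a short vector of generalized moments and fits a model to that vector. Keriven, Bourrier, Gribonval and Pérez [1] developed this approach for GMMs with diagonal covariances, using samples of the characteristic function. On nearly isotropic data, they observed that a multiple of $Kd$ frequencies is enough.

Two questions are left open in [1].

The first is theoretical. The recovery guarantee is stated in Maximum Mean Discrepancy (MMD) and contains an additive error $\eta>0$. The authors ask for the case $\eta=0$, and conjecture that the MMD dominates total variation on GMMs with a constant independent of $\eta$ [1, Section 7].

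The second is practical. Their frequency design deteriorates on strongly non-isotropic data, and they note that whitening may not repair it [1, Section 5.4].

We show that the best possible answers to both questions are governed by one integer, which measures how much cancellation occurs when Gaussian components collide.

### 1.1 From stable recovery to sketch size

Throughout, $\log$ is in base 2, and $c_K,C_K$ are positive constants depending only on $K$. The relation $\asymp_K$ is equality up to such factors. As in [1], $\|\nu\|_{TV}$ is the total mass of $|\nu|$, and $\psi_\nu(\omega)=\int e^{-\mathsf i\omega^Tx}d\nu(x)$.

Let $L=\log\kappa$ be a positive integer. The model $\mathcal G_K=\mathcal G_K(d,L)$ is the set of mixtures of at most $K$ diagonal Gaussians with means in $[-1,1]^d$ and standard deviations in $[2^{-L},1]$. Up to a rescaling, every compact model of [1] is contained in one of these. For a finite set of frequencies $\Omega$, put
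$$\|\nu\|_\Omega=\max_{\omega\in\Omega}|\psi_\nu(\omega)|.$$

**Definition 1.** The set $\Omega$ is *$B$-stable* if
$$\|P-Q\|_{TV}\le B\|P-Q\|_\Omega\qquad\text{for all }P,Q\in\mathcal G_K.$$
It is *$(\tau,\varepsilon)$-accurate* if, for all $P,Q\in\mathcal G_K$, the inequality $\|P-Q\|_\Omega\le\tau$ implies $\|P-Q\|_{TV}<\varepsilon$.

Stability corresponds to $\eta=0$ and accuracy to $\eta>0$. Both are necessary for robust decoding, as in [2], because the exact sketch of $Q$ is also a noisy sketch of $P$:

- If some decoder has error at most $B$ times the entrywise noise, then $\Omega$ is $B$-stable.
- If some decoder has error below $\varepsilon/2$ whenever the noise is at most $\tau$, then $\Omega$ is $(\tau,\varepsilon)$-accurate.

The normalized Euclidean norm of the sketch used in [1] is at most $\|\cdot\|_\Omega$, so our lower bounds apply to it too.

Let $s_K=\lfloor\log K\rfloor+1$. The integer $\rho_K\ge s_K$ is defined in Section 2.

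**Theorem 1.** *For every $K$ there is $C_K$ such that the following holds for all $d\ge\rho_K$.*

*(a) If $C_K\log(2d)\le\log B\le L/C_K$, the smallest $B$-stable set has size*
$$m\asymp_K\Big(\frac{dL}{\log B}\Big)^{\rho_K}.$$

*(b) If $0<\varepsilon\le1$ and $C_K\log(2d/\varepsilon)\le\log(1/\tau)\le L/C_K$, the smallest $(\tau,\varepsilon)$-accurate set has size*
$$m\asymp_K\Big(\frac{dL}{\log(1/\tau)}\Big)^{s_K}.$$

### 1.2 Related works

For fixed $\eta$, Corollary 3 of [1] gives a guarantee in MMD with a number of frequencies essentially linear in $KdL$. Theorem 1 shows that this scaling cannot carry over to total variation when $K\ge2$. Later work obtains restricted isometries without additive error from $O(K^2d)$ frequencies, up to logarithmic factors, for *separated* components with a *known common* covariance [3, 4]. Failures caused by the choice of frequencies are studied empirically in [5]. For location mixtures, Doss, Wu, Yang and Zhou [6] compare statistical distances with moment differences without any separation.

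Chen and Moitra [7] show that mixtures of $K$ subcubes are determined by moments of order $O(\log K)$. For general mixtures of binary product distributions they prove robust identifiability from moments of order $2K$, with a polynomial loss in accuracy. Our lower bound for accurate sets is a multiscale version of the classical parity construction [8]. The halving step in our upper bound resembles the one used to test sparse polynomials [9].

It is well known that changes of mean and of variance can cancel, because Gaussians solve the heat equation; see Ho and Nguyen [10]. Our upper bound on $\rho_K$ is an instance of Kayal's shifted partial derivatives [11], combined with leading monomials as in Forbes [12]. Closely related Gaussian border ranks are studied in quantum optics [13, 14]. The proof of Lemma 1 follows the polynomial division method of Françoise and Yomdin [15].

### 1.3 Contributions and outline

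- In Section 2 we define $\rho_K$ and show that it exceeds $s_K$ by a constant factor for large $K$.
- In Section 3 we prove the lower bounds of Theorem 1. We also bound from below the domination constant of every normalized kernel, translation-invariant or not.
- In Section 4 we give a deterministic frequency pattern that attains the lower bounds on the sketch size. It yields recovery in total variation with $\eta=0$, and a frequency distribution for which the domination conjectured in [1] holds. The main proof is in Appendices A and B.

## 2 Colliding Gaussians and the exponent $\rho_K$

### 2.1 A small example

In the plane, consider
$$P=\tfrac12\mathcal N\big(\delta(1,1),I\big)+\tfrac12\mathcal N\big(-\delta(1,1),I\big),\qquad Q=\mathcal N\big(0,(1+\delta^2)I\big).$$
Their distance is of order $\delta^2$, while their one-dimensional marginals differ by $O(\delta^4)$. A stable sketch must therefore contain a frequency that has the right magnitude in both coordinates at once. The parity construction needs four Gaussians to force this, whereas here three are enough. Such savings multiply under tensor products.

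### 2.2 Tangent polynomials

For $\theta=(u,v)\in\mathbb R^q\times\mathbb R^q$, consider the power series
$$g_\theta(z)=\exp\Big(\sum_{\ell=1}^q\big(u_\ell z_\ell+\tfrac12v_\ell z_\ell^2\big)\Big).$$

**Definition 2.** A nonzero real polynomial $F$ is an *$N$-term limit* if it is the coefficientwise limit of a sequence of sums $\sum_{k=1}^Nc_kg_{\theta_k}$ in which every $\theta_k$ tends to $0$. The real coefficients $c_k$ may be unbounded.

It is *$K$-tangent* if one can take $N=2K$, with $c_k\ge0$ for $k\le K$ and $c_k\le0$ for $k>K$.

We let $\rho_K$ be the largest $r$ such that some $K$-tangent polynomial in $r$ variables is divisible by $z_1\cdots z_r$.

Multiplying by $\prod_{i\le b}\sinh(\delta y_i)/\delta$ and letting $\delta\to0$ gives the following rule.

**Doubling rule.** If $F$ is an $N$-term limit and $y_1,\dots,y_b$ are $b\ge1$ new variables, then $y_1\cdots y_bF$ is $K$-tangent for every $K\ge2^{b-1}N$.

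**Proposition 1.** *We have $\rho_K\le\log_{3/2}(2K)$. Moreover $\rho_K\ge1+a+2b+3c$ for all integers $a,b,c\ge0$ with $2^a3^b5^c\le K$. In particular $\rho_K\ge s_K$, the inequality is strict for $K\notin\{1,2,4,8\}$, and*
$$1.29\log K-2\le\rho_K\le1.71\log(2K).$$

*Proof.* Let $F$ be an $N$-term limit divisible by $z_1\cdots z_r$, with lexicographic leading monomial $z^\alpha$. Consider the $3^r$ operators $D_1\cdots D_r$, where $D_\ell$ is $\partial_\ell$, the identity, or multiplication by $z_\ell$.

Since every $\alpha_\ell\ge1$, the images of $F$ have the distinct leading monomials $z^{\alpha+e}$, $e\in\{-1,0,1\}^r$. They are therefore linearly independent. The images of $g_\theta$ are products of $g_\theta$ with multi-affine polynomials, so they span a space of dimension at most $2^r$. Rank cannot increase in a coefficientwise limit. Hence $3^r\le N2^r$.

For the lower bound, we use the expansions
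$$\cosh\big(\delta(z_1+z_2)\big)-e^{\delta^2(z_1^2+z_2^2)/2}=\delta^2z_1z_2+O(\delta^4),$$
$$\frac14\sum_{e\in\{\pm1\}^3,\ e_1e_2e_3=1}\exp(\delta\,e^Tz)-\exp\big(\delta^2\|z\|_2^2/2\big)=\delta^3z_1z_2z_3+O(\delta^4).$$
In the second, the average equals $\prod_\ell\cosh(\delta z_\ell)+\prod_\ell\sinh(\delta z_\ell)$. Thus $z_1$, $z_1z_2$ and $z_1z_2z_3$ are limits with 2, 3 and 5 terms. Take products in disjoint variables and apply the doubling rule with one new variable.

Powers of 5 give the numerical lower bound. Strict inequality follows from the products $3$, $5$, $9$ and $15\cdot2^a$. ∎

If all $v_\ell$ are forced to be zero, the same argument with the operators $1$ and $\partial_\ell$ gives $2^r\le N$. The gap between $\rho_K$ and $s_K$ is thus caused by the unknown variances.

### 2.3 From polynomials to measures

For a power series $F=\sum_\alpha F_\alpha z^\alpha$, put $\|F\|_*=\sum_\alpha|F_\alpha|\sqrt{\alpha!}$. When this is finite, let $\nu_F$ be the measure with density $\sum_\alpha F_\alpha\mathrm{He}_\alpha$ with respect to $\mathcal N(0,I)$. Here the $\mathrm{He}_\alpha$ are the Hermite polynomials, of squared norm $\alpha!$. Then
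$$\|\nu_F\|_{TV}\le\|F\|_*,\qquad\psi_{\nu_F}(\omega)=F(-\mathsf i\omega)\,e^{-\|\omega\|_2^2/2}.\tag{1}$$
In particular, $\nu_{g_\theta}=\mathcal N(u,I+\operatorname{diag}v)$ for small $\theta$.

The next lemma, proved in Appendix A.1, says that only finitely many coefficients matter in a collision.

**Lemma 1.** *For all $N,q$ there are $J,C,\delta_0>0$ with the following property. If $F=\sum_{k\le N}c_kg_{\theta_k}$, with $|u_{k\ell}|\le\delta$, $|v_{k\ell}|\le\delta^2$ and $\delta\le\delta_0$, then*
$$\sum_{|\alpha|>J}|F_\alpha|\sqrt{\alpha!}\le C\delta\max_{|\alpha|\le J}|F_\alpha|.$$

## 3 Lower bounds

For an integer $w\ge1$, a set $S\subset\{1,\dots,d\}$ and positive integers $j=(j_\ell)_{\ell\in S}$, define the *cell*
$$\mathcal C_w(S,j)=\big\{\omega:\ 2^{(2j_\ell-1)w}<|\omega_\ell|<2^{(2j_\ell+1)w}\text{ for }\ell\in S,\ \ |\omega_\ell|<2^w\text{ for }\ell\notin S\big\}.$$
For fixed $w$, the cells are pairwise disjoint. We show that a good frequency set must meet many of them.

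### 3.1 Stable recovery

Let $r=\rho_K\le d$ and $L\ge2$. Fix a $K$-tangent polynomial $F$ in $r$ variables that is divisible by $z_1\cdots z_r$.

By Lemma 1, the sums that define $F$ converge in $\|\cdot\|_*$. Their total mass $\sum_kc_k$ tends to $F(0)=0$. Subtract this mass from $c_{2K}$ when it is positive, and from $c_1$ when it is negative. This preserves both the signs and the limit. Hence $\nu_F$ is a total variation limit of multiples of differences of two $K$-mixtures, whose components tend to $\mathcal N(0,I)$.

For $|S|=r$, define $\nu_{S,\sigma,\mu}$ as follows. On the coordinates in $S$, take the image of $\nu_F$ under $x_\ell\mapsto\mu_\ell+\sigma_\ell x_\ell$. On the other coordinates, take independent standard Gaussians. The total variation norm of this measure is $\|\nu_F\|_{TV}>0$. Whenever
$$\sigma\in[2^{1-L},1/2]^S,\qquad\mu\in[-1/2,1/2]^S,\tag{2}$$
it is a total variation limit of multiples of differences of elements of $\mathcal G_K$.

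**Theorem 2.** *If $d\ge\rho_K$, every $B$-stable set satisfies*
$$|\Omega|\ge\binom d{\rho_K}\Big\lfloor\frac{L-1}{2w}\Big\rfloor^{\rho_K},\qquad w=\lceil\log(C_KB)\rceil.$$

*Proof.* Note that $B\ge1$. Take $\nu=\nu_{S,\sigma,0}$ with $\sigma_\ell=2^{-2wj_\ell}$ and $1\le j_\ell\le(L-1)/(2w)$. Stability passes to total variation limits, so some $\omega\in\Omega$ satisfies $|\psi_\nu(\omega)|\ge\|\nu_F\|_{TV}/B$.

By (1) and the divisibility of $F$, there is a constant $C$ depending only on $F$ such that
$$|\psi_\nu(\omega)|\le C\min\Big(\sigma_\ell|\omega_\ell|,\frac1{\sigma_\ell|\omega_\ell|}\Big)\quad(\ell\in S),\qquad|\psi_\nu(\omega)|\le\frac C{|\omega_\ell|}\quad(\ell\notin S).$$
For $C_K$ large enough, this forces $\omega\in\mathcal C_w(S,j)$. It remains to count the cells. ∎

### 3.2 Recovery with an additive error

The next bound is explicit in all parameters, including $K$.

**Theorem 3.** *Let $s=s_K\le d$ and $0<\tau,\varepsilon\le1$. Every $(\tau,\varepsilon)$-accurate set satisfies*
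$$|\Omega|\ge\binom ds\Big\lfloor\frac L{2w}\Big\rfloor^s,\qquad w=\lceil\log(16s^2/\tau)\rceil.$$

*Proof.* Let $R=16s^2$, $|S|=s$, and $\sigma_\ell=2^{-2wj_\ell}$ with $1\le j_\ell\le L/(2w)$. Put $G_\ell^0=\mathcal N(0,\sigma_\ell^2)$ and $G_\ell^1=\mathcal N(0,R^2\sigma_\ell^2)$.

Let $P$ be the uniform mixture of the products $\bigotimes_{\ell\in S}G_\ell^{e_\ell}$ with $\sum_\ell e_\ell$ even, and let $Q$ be the uniform mixture of those with odd sum. Give the other coordinates the law $\mathcal N(0,1/2)$. Both mixtures have $2^{s-1}\le K$ components and belong to $\mathcal G_K$. On $S$,
$$P-Q=2\bigotimes_{\ell\in S}\frac{G_\ell^0-G_\ell^1}2.$$
Testing on the event $|x|\le\sqrt R\,\sigma_\ell$ gives
$$\tfrac12\|G_\ell^0-G_\ell^1\|_{TV}\ge1-R^{-1}-R^{-1/2}\ge1-\frac1{2s}.$$
Thus $\|P-Q\|_{TV}\ge1$, and some $\omega\in\Omega$ has $|\psi_{P-Q}(\omega)|>\tau$. On the other hand,
$$|\psi_{P-Q}(\omega)|\le\min\big(e^{-\sigma_\ell^2\omega_\ell^2/2},\ R^2\sigma_\ell^2\omega_\ell^2/2\big)\quad(\ell\in S),\qquad|\psi_{P-Q}(\omega)|\le e^{-\omega_\ell^2/4}\quad(\ell\notin S).$$
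Since $2^w\ge R/\tau$, it follows that $\omega\in\mathcal C_w(S,j)$. ∎

**Random frequencies.** A random set of $m$ frequencies meets at most $m$ cells. If $m$ is less than half the bound of Theorem 3, one *fixed* pair therefore has $\|P-Q\|_\Omega\le\tau$ with probability above $1/2$. So the bound also limits non-uniform guarantees of the kind considered in [1].

**Whitening.** Let $K\ge2$. In each pair above, $P$ and $Q$ have the same variance $V_\ell\le1/2$ in coordinate $\ell$. Add $2^{s-1}$ copies of $\mathcal N(0,\operatorname{diag}(1-V_\ell))$ to both, and weight all components equally. This halves $P-Q$. Every resulting mixture has at most $2K$ components, mean $0$, covariance $I/2$ and average component variance $1/2$. Neither whitening nor exact knowledge of the parameter $\bar\sigma^2$ of [1, Section 3.3] then helps to locate the right cell.

### 3.3 Arbitrary kernels

**Theorem 4.** *Let $d\ge\rho_K$ and $L\ge2$. Let $\Phi$ be a measurable map from $\mathbb R^d$ to the unit ball of a separable Hilbert space. If*
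$$\|P-Q\|_{TV}\le A\,\Big\|\int\Phi\,d(P-Q)\Big\|\qquad\text{for all }P,Q\in\mathcal G_K,$$
*then $A\ge c_K(dL)^{\rho_K/2}$.*

*Proof.* We use a square function estimate of Littlewood–Paley type, with the notation of Section 3.1. Take $\sigma_\ell=2^{-j_\ell}$ with $1\le j_\ell\le L-1$. Take random means $\mu_\ell=\sqrt{1-\sigma_\ell^2}\,Z_\ell$, where the $Z_\ell$ are independent standard Gaussians.

Expand $\Phi=\sum_{k\in\mathbb N^d}\Phi_kH_k$ in orthonormal Hermite polynomials, so that $\sum_k\|\Phi_k\|^2\le1$. In one variable we have the addition formula
$$H_k\big(\sqrt{1-p}\,Z+\sqrt p\,Y\big)=\sum_{a\le k}\sqrt{\beta_{k,a}(p)}\,H_a(Y)H_{k-a}(Z),\qquad\beta_{k,a}(p)=\binom kap^a(1-p)^{k-a}.$$

Let $\nu^\alpha_{S,\sigma,\mu}$ be the measure obtained by replacing $F$ with one of its monomials $z^\alpha$. Since every $\alpha_\ell\ge1$,
$$\mathbb E\Big\|\int\Phi\,d\nu^\alpha_{S,\sigma,\mu}\Big\|^2=\alpha!\sum_{k:\ \operatorname{supp}k=S}\|\Phi_k\|^2\prod_{\ell\in S}\beta_{k_\ell,\alpha_\ell}(4^{-j_\ell}),$$
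where $\beta_{k,a}=0$ for $a>k$.

For $1\le a\le k$, the function $\beta_{k,a}$ is unimodal, is at most 1, and satisfies $\int_0^1\beta_{k,a}(p)\,dp/p=1/a$. Hence
$$\sum_{j\ge1}\beta_{k,a}(4^{-j})\le1+\frac1{a\ln4}\le2.$$
Summing over $S$ and $j$, and then applying Minkowski's inequality in $\alpha$, we get
$$\sum_{S,j}\mathbb E\Big\|\int\Phi\,d\nu_{S,\sigma,\mu}\Big\|^2\le2^r\|F\|_*^2.$$

Condition (2) holds with probability at least $3^{-r}$. Each of the $\binom dr(L-1)^r$ terms on the left is therefore at least $3^{-r}\|\nu_F\|_{TV}^2/A^2$. The result follows. ∎

## 4 A matching frequency sampling pattern

### 4.1 The pattern and its guarantees

Fix integers $T\ge1$ and $1\le w\le L$. A *block* is a number $t\,2^{wj-1}$, with integers $0\le t\le T$ and $0\le j\le(L+1)/w$. Let $\Omega_{r,w}$ be the set of sums of $r$ vectors, each of which is a block times a canonical basis vector. The same coordinate may be used several times. Then
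$$|\Omega_{r,w}|\le\big(3(T+1)\,dL/w\big)^r.\tag{3}$$

**Theorem 5.** *There are $T$ and $M$, depending only on $K$, such that for all $d$, all $1\le w\le L$ and all $P,Q\in\mathcal G_K(d,L)$,*
$$\|P-Q\|_{TV}\le Md^{2K-1}\,2^{Mw}\,\|P-Q\|_{\Omega_{\rho_K,w}},\tag{4}$$
$$\|P-Q\|_{TV}\le Md^{2K-1}\,2^w\,\|P-Q\|_{\Omega_{s_K,w}}^{1/M}.\tag{5}$$

The proof is in Appendix B. The idea is that one block can filter out at least half of the remaining components. When only a group of colliding components is left, their sum behaves like a limit polynomial. One further block is then needed for each variable of its sparsest monomial.

*Proof of Theorem 1.* The lower bounds are Theorems 2 and 3.

For the upper bound in (a), take $w=\lfloor(\log B)/(2M)\rfloor$. For $C_K$ large, we have $1\le w\le L$, and the constant in (4) is at most $Md^{2K-1}\sqrt B\le B$.

For (b), take $w=\lfloor\log(1/\tau)/(2M)\rfloor$. If the sketches differ by at most $\tau$, the right side of (5) is at most $Md^{2K-1}\tau^{1/(2M)}<\varepsilon$.

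In both cases (3) gives the stated size. ∎

### 4.2 Applications

In this section, $\Omega=\Omega_{\rho_K,1}$ and $B_0=M2^Md^{2K-1}$. The set $\Omega$ is $B_0$-stable, and $B_0$ does not depend on $L$.

The MMD of a frequency distribution $\Lambda$ is $\gamma_\Lambda(P,Q)=\|\psi_P-\psi_Q\|_{L^2(\Lambda)}$. Assumption $\mathbf A_2$ of [1] with $\eta=0$ states that $\|P-Q\|_{TV}\le A\gamma_\Lambda(P,Q)$ on the model.

**Corollary 1.** *Let $d\ge\rho_K$ and $L\ge2$. The infimum $A^*$ of the admissible constants $A$, over all $\Lambda$, satisfies*
$$c_K(dL)^{\rho_K/2}\le A^*\le C_Kd^{2K-1}(dL)^{\rho_K/2}.$$

*Proof.* For the lower bound, apply Theorem 4 to $\Phi(x)=(\omega\mapsto e^{-\mathsf i\omega^Tx})\in L^2(\Lambda)$. For the upper bound, take $\Lambda$ uniform on $\Omega$, so that $\gamma_\Lambda(P,Q)\ge|\Omega|^{-1/2}\|P-Q\|_\Omega$. ∎

**Corollary 2.** *Let $\hat P$ be the empirical distribution of $n$ independent samples from any distribution $P^*$. Let $\bar P$ minimize $\|\hat P-P\|_\Omega$ over $P\in\mathcal G_K$. With probability at least $1-\delta$,*
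$$\|P^*-\bar P\|_{TV}\le(1+2B_0)\inf_{P\in\mathcal G_K}\|P^*-P\|_{TV}+4B_0\sqrt{\frac{\ln(4|\Omega|/\delta)}n}.$$

*Proof.* For every $P\in\mathcal G_K$,
$$\|\bar P-P\|_\Omega\le2\|\hat P-P\|_\Omega\le2\|\hat P-P^*\|_\Omega+2\|P^*-P\|_{TV}.$$
By Hoeffding's inequality, $\|\hat P-P^*\|_\Omega\le2\sqrt{\ln(4|\Omega|/\delta)/n}$ with the stated probability. Stability and the triangle inequality finish the proof. ∎

The exponent $\rho_K$ also has a meaning that does not involve sketches. Write $\nu_S$ for the marginal of $\nu$ on the coordinates in $S$.

**Corollary 3.** *Let $d\ge\rho_K$. Any two mixtures of $K$ nondegenerate diagonal Gaussians, with no bounds on their parameters, satisfy*
$$\|P-Q\|_{TV}\le B_0\max_{|S|=\rho_K}\|P_S-Q_S\|_{TV}.$$
*With $\rho_K-1$ in place of $\rho_K$, the inequality fails for every constant.*

*Proof.* After rescaling, $P$ and $Q$ belong to some $\mathcal G_K(d,L)$. Every frequency in $\Omega$ has at most $\rho_K$ nonzero coordinates, which gives the inequality. The measures $\nu_{S,\sigma,\mu}$ are nonzero, and by (1) all their marginals on fewer than $\rho_K$ coordinates vanish. ∎

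**Limitations.** Our lower bounds concern worst-case noise on the sketch, and frequencies that are not adapted to the data beyond what is discussed in Section 3.2. The constants $T$ and $M$ are not explicit, and the decoder of Corollary 2 is not claimed to be efficient. Corollary 1 is sharp in $L$, but leaves a polynomial gap in $d$.

## 5 Conclusion and outlooks

For diagonal GMMs with a wide range of unknown scales, the size of a robust Fourier sketch is not governed by the number of parameters. In the ranges of Theorem 1 it is a power of $dL$, with exponent $s_K$ when an additive error is allowed and $\rho_K$ when it is not. The second exponent also determines how the best domination constant grows with the range of scales.

**Outlooks.** We do not know the asymptotic value of $\rho_K/\log K$. Proposition 1 confines it to $[1.29,1.71]$, and any better identity of the kind used there would strengthen our lower bounds for stable recovery. It would also be useful to know how far the exponents drop when the frequencies are chosen in a few adaptive rounds.

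## Appendix A. Preliminary results

### A.1 Proof of Lemma 1

Regard each $F_\alpha$ as a polynomial in $y=(c,\theta_1,\dots,\theta_N)$. It is linear in $c$. It is also homogeneous of weight $|\alpha|$ when $c,u,v$ have weights $0,1,2$.

Write $\|\cdot\|_1$ for the sum of the moduli of the coefficients of a polynomial. By Cauchy's estimate on the circle of radius $\sqrt a$, the coefficient of $z^a$ in $e^{z+z^2/2}$ is at most $e^{3a/2}/\sqrt{a!}$. Hence
$$\|F_\alpha\|_1\sqrt{\alpha!}\le Ne^{3|\alpha|/2}.\tag{A.1}$$

By Hilbert's basis theorem, the ideal $\mathcal I$ generated by all the $F_\alpha$ is generated by those with $|\alpha|\le J$, for some $J$. We claim that every $p\in\mathcal I$ can be written
$$p=\sum_{|\beta|\le J}q_\beta F_\beta,\qquad\|q_\beta\|_1\le C^{1+\deg p}\|p\|_1.\tag{A.2}$$

Take a reduced Gröbner basis of $\mathcal I$. There is a nonnegative weight vector $\pi$ for which the leading monomial of each basis element is strictly heavier than its other monomials [16, Proposition 1.11 and its proof]. Put $\|p\|_R=\sum_\gamma|p_\gamma|R^{\pi^T\gamma}$. Choose $R\ge1$ so large that, in each basis element, the non-leading terms have total norm at most half that of the leading term.

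A step of the division algorithm removes a term $by^\gamma$ and introduces terms of at most half its norm. It thus lowers $\|\cdot\|_R$ by at least $|b|/2$, while adding a term with coefficient $b$ to one quotient. The algorithm ends with remainder zero. The quotients therefore have total $\|\cdot\|_1$-norm at most $2\|p\|_R$. The basis elements are fixed polynomial combinations of the $F_\beta$ with $|\beta|\le J$, so (A.2) follows.

Apply (A.2) to $F_\alpha$ with $|\alpha|>J$. Taking homogeneous parts, we may assume that $q_\beta$ does not involve $c$ and has weight $|\alpha|-|\beta|$. For $\delta\le1$, evaluating and using (A.1) gives
$$|F_\alpha|\sqrt{\alpha!}\le C_1^{|\alpha|}\,\delta^{|\alpha|-J}\max_{|\beta|\le J}|F_\beta|.$$
For small $\delta_0$, summing over $|\alpha|>J$ proves the lemma. ∎

### A.2 Interpolation at one scale

**Lemma A.1.** *For all $N,J$ there are $T,C,\gamma$ with the following property. Consider at most $N$ points $(\xi_k,\zeta_k)\in[-1,1]\times[0,1]$ at mutual distance at least $\delta\in(0,1]$, and complex numbers $y_{k,a}$ for $0\le a\le J$. Then there are $\chi_0,\dots,\chi_T\in\mathbb C$ such that*
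$$\sum_{t=0}^T\chi_t\,t^ae^{-\mathsf i\xi_kt-\zeta_k^2t^2/2}=y_{k,a}\quad\text{for all }k,a,\qquad\sum_t|\chi_t|\le C\delta^{-\gamma}\max_{k,a}|y_{k,a}|.$$

*Proof.* Put $U_k=e^{-\mathsf i\xi_k}$ and $V_k=e^{-\zeta_k^2/2}$. The pairs $(U_k,V_k)$ lie in $\{|U|=1\}\times[1/2,1]$ and are at mutual distance at least $c\delta^2$.

By Hilbert's basis theorem, the ideal generated by the polynomials
$$R_t(c,U,V)=\sum_{k,a}c_{k,a}\,t^aU_k^tV_k^{t^2},\qquad t\in\mathbb N,$$
is generated by $R_0,\dots,R_T$ for some $T$.

For distinct pairs $(U_k,V_k)$, the vectors $(t^aU_k^tV_k^{t^2})_{t\le T}$ are linearly independent. Indeed, a nontrivial relation would hold for all $t\in\mathbb N$. Among its terms, select those with the largest $V_k$, and among these the ones with the largest $a$. Dividing by their common size gives $\sum_kc'_kU_k^t\to0$, with distinct unimodular $U_k$ and $c'\ne0$. This is impossible, because the Cesàro means of the squared modulus tend to $\sum_k|c'_k|^2$.

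The Gram determinant of these vectors thus vanishes only when two pairs coincide. We now use Łojasiewicz's inequality [17, Section 2.6]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^{\gamma'}\le C|f|$ for some $\gamma'$ and $C$. It bounds the determinant from below by $c\delta^\gamma$. Cramer's rule then bounds the solution of minimal norm. ∎

### A.3 Reduction to few coordinates

**Lemma A.2.** *Let $\nu=\sum_{k=1}^Nc_k\bigotimes_{\ell=1}^dP_{k\ell}$, where the $P_{k\ell}$ are probability measures. Then*
$$\|\nu\|_{TV}\le\sum_{|S|<N}2^{|S|}\|\nu_S\|_{TV}.$$

*Proof.* The argument is a form of Newton interpolation. Let $E_\ell^k$ be the operator that integrates out coordinate $\ell$ and replaces it by an independent coordinate of law $P_{k\ell}$. These operators are contractions, and they commute when they act on different coordinates.

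Go through $\ell=1,\dots,d$ with a counter $k$, initially 1. At coordinate $\ell$, split each current term using $\mathrm{Id}=E_\ell^k+(\mathrm{Id}-E_\ell^k)$, and increase the counter in the second branch. Stop a branch when its counter exceeds $N$.

A stopped branch contains a product $\prod_{k=1}^N(\mathrm{Id}-E_{\ell_k}^k)$. Its $k$-th factor annihilates the $k$-th component of $\nu$, so the branch contributes zero.

Each other branch is indexed by the set $S$ of coordinates at which the counter increased, with $|S|<N$. Its operators outside $S$ turn $\nu$ into the product of $\nu_S$ with a probability measure. Each of its operators in $S$ has norm at most 2. ∎

## Appendix B. Proof of Theorem 5

By Lemma A.2, it is enough to work in a fixed dimension $q\le2K-1$. Take $N=2K$, $J$ from Lemma 1, and $T$ from Lemma A.1. We show that there is $M$ such that, for all $1\le w\le L$ and all $P\ne Q$ in $\mathcal G_K(q,L)$, with $\varepsilon=\|P-Q\|_{TV}$,
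$$\|P-Q\|_{\Omega_{\rho_K,w}}\ge2^{-Mw}\varepsilon,\tag{B.1}$$
$$\|P-Q\|_{\Omega_{s_K,w}}\ge(2^{-w}\varepsilon/2)^M.\tag{B.2}$$
The pattern of a coordinate subspace is contained in the pattern of $\mathbb R^d$. Taking the largest $T$ and $M$ over $q$, and then enlarging $M$, therefore gives (4) and (5).

### B.1 Orders of magnitude

We argue by contradiction along sequences. All objects, including $L$ and $w$, now depend on an index $n$, which we omit. Fix a sequence $h$ with $0<h\le2^{-w}$. Borrowing the first two terms from Colombeau's theory of generalized functions, we call a sequence $x$:

- *moderate* if, for some $p$, eventually $|x|\le h^{-p}$;
- *negligible* if, for every $p$, eventually $|x|\le h^p$;
- *significant* if $1/x$ is moderate.

We write $x\approx y$ when $x-y$ is negligible. Since $h\le1/2$, constants are moderate and negligible sequences tend to zero. The sequence $2^w$ is moderate. The product of a moderate sequence and a negligible one is negligible.

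Every sequence has a subsequence on which it is either negligible or significant. We pass to such subsequences finitely many times without further mention.

Two sequences of univariate Gaussians $\mathcal N(\mu,\sigma^2)$ and $\mathcal N(\mu',\sigma'^2)$ are *equivalent* if $(|\mu-\mu'|+|\sigma-\sigma'|)/\sigma$ is negligible. This is an equivalence relation. They are *apart* if this quantity is significant.

A *filter of length $b$* is a sequence of linear forms $\lambda(f)=\sum_\omega\lambda_\omega f(\omega)$ such that $\sum_\omega|\lambda_\omega|$ is moderate and each $\omega$ is a sum of at most $b$ blocks. Note that every such $\omega$ is nonnegative.

### B.2 Isolating a Gaussian on the line

For a univariate Gaussian with parameters $(\mu_k,\sigma_k)$ and for $0\le a\le J$, put
$$f_{k,a}(\omega)=(-\mathsf i\sigma_k\omega)^ae^{-\mathsf i\mu_k\omega-\sigma_k^2\omega^2/2}.$$
These functions are uniformly bounded.

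**Lemma B.1.** *Let $I$ index between 1 and $N$ sequences of Gaussians of $\mathcal G_1(1,L)$ that are pairwise apart, with fixed weights $n_k>0$. Along a subsequence, there are $k^*\in I$ and an integer $b\ge0$ with*
$$2^bn_{k^*}\le\sum_{k\in I}n_k$$
*and the following property. For each $a\le J$ there is a filter $\lambda$ of length $b+\mathbf 1_{a>0}$ such that*
$$\lambda(f_{k,a'})\approx\mathbf 1_{(k,a')=(k^*,a)}\qquad(k\in I,\ a'\le J).$$

*Proof.* Let $\Delta(I)\in[2^{-L},2]$ be the largest of the numbers $\sigma_k$ and $|\mu_k-\mu_{k'}|$. We use induction on $|I|$. We prove in addition that every nonzero frequency of the filter is at least $2^{-w}/\Delta(I)$.

Choose $D=2^{1-wj}$ with $2^{-w}D<\Delta(I)\le D$. The numbers $t/D$, $0\le t\le T$, are blocks, and the nonzero ones exceed $2^{-w}/\Delta(I)$. Let $\mu_0$ be one of the means, and put
$$(\xi_k,\zeta_k)=\big((\mu_k-\mu_0)/D,\ \sigma_k/D\big)\in[-1,1]\times[0,1].$$
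Then
$$e^{\mathsf i\mu_0t/D}f_{k,a}(t/D)=(-\mathsf i\zeta_k)^a\,t^ae^{-\mathsf i\xi_kt-\zeta_k^2t^2/2}.\tag{B.3}$$

Group together the indices whose points $(\xi_k,\zeta_k)$ are at negligible distance. Call a group *thin* if its $\zeta_k$ are negligible, and *thick* if they are significant. The members of a thick group are equivalent, so a thick group is a singleton. If there is only one group, it is thick, because $\Delta(I)/D>2^{-w}$ is significant. Hence there are at least two groups when $|I|\ge2$.

Let $I'$ be a group of least weight. When $|I|\ge2$, it carries at most half of the total weight.

We will apply Lemma A.1 to one representative of each group. These points are at significant mutual distances, so moderate data give moderate coefficients $\chi_t$. The interpolation identities then hold, up to negligible errors, for every member of each group.

*Case 1: $I'=\{k^*\}$ is thick.* Prescribe the value $(-\mathsf i\zeta_{k^*})^{-a}$ at $(k^*,a)$ and zero elsewhere. By (B.3),
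$$\lambda(f)=\sum_t\chi_te^{\mathsf i\mu_0t/D}f(t/D)$$
is a filter of length 1 with the required values. If $|I|\ge2$, take $b=1$. If $|I|=1$, take $b=0$, and for $a=0$ use the filter $f\mapsto f(0)$ instead.

*Case 2: $I'$ is thin.* Then $I'\ne I$, and $\Delta(I')/D$ is negligible. The induction hypothesis for $I'$ gives $k^*$, $b'$ and, for each $a$, a filter $\lambda'$. Prescribe the value 1 at $(I',0)$ and zero elsewhere. Set $b=b'+1$ and
$$\lambda(f)=\sum_t\sum_\omega\chi_te^{\mathsf i\mu_0t/D}\,\lambda'_\omega\,f(\omega+t/D).$$
The weight inequality, the length and the lower bound on the frequencies are as required. It remains to compute the values.

Suppose that $k$ belongs to a thin group. The function $x\mapsto x^{a'}e^{-x^2/2}$ is Lipschitz, so
$$f_{k,a'}(\omega+t/D)\approx e^{-\mathsf i\mu_kt/D}f_{k,a'}(\omega)$$
uniformly in $\omega$. Hence
$$\lambda(f_{k,a'})\approx\Big(\sum_t\chi_te^{-\mathsf i\xi_kt}\Big)\lambda'(f_{k,a'}).$$
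The first factor is $\approx\mathbf 1_{k\in I'}$. The second is moderate, and has the required value when $k\in I'$.

Suppose instead that $k$ belongs to a thick group. The terms with $\omega=0$ have a negligible sum, by (B.3) and the choice of $\chi$. For $\omega\ne0$,
$$\sigma_k(\omega+t/D)\ge\zeta_k\,2^{-w}D/\Delta(I'),$$
and the inverse of the right side is negligible. Since $|f_{k,a'}(x)|\le C/(\sigma_k|x|)$, these terms also have a negligible sum. ∎

### B.3 Isolating a collision

Consider a sequence $\nu=\sum_{k=1}^{2K}c_kG_k$ with $G_k\in\mathcal G_1(q,L)$. In each coordinate, choose one representative of each equivalence class of marginals. Distinct representatives are apart.

Say that two components belong to the same *cluster* if they are equivalent in every coordinate. Cluster $i$ has $N_i$ components, and representatives $(\bar\mu_{i\ell},\bar\sigma_{i\ell})$ for $\ell\le q$. For a component $k$ of this cluster, put
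$$u_{k\ell}=\frac{\mu_{k\ell}-\bar\mu_{i\ell}}{\bar\sigma_{i\ell}},\qquad v_{k\ell}=\frac{\sigma_{k\ell}^2}{\bar\sigma_{i\ell}^2}-1,\qquad F_i=\sum_{k\in i}c_kg_{\theta_k}.$$
All the $\theta_k$ are negligible. The contribution of cluster $i$ to $\nu$ is the image of $\nu_{F_i}$ under $x_\ell\mapsto\bar\mu_{i\ell}+\bar\sigma_{i\ell}x_\ell$.

We call the numbers $F_{i,\alpha}$ with $|\alpha|\le J$ the *main coefficients*. If they are moderate, Lemma 1 shows that the rest of each $F_i$ is negligible in $\|\cdot\|_*$. A cluster is *active* if it has a significant main coefficient.

**Lemma B.2.** *Suppose that all main coefficients are moderate and that some cluster is active. Along a subsequence, there are an active cluster $i^*$ and an integer $b\ge0$ with $2^bN_{i^*}\le2K$, such that $\|\nu\|_{\Omega_{b+|\operatorname{supp}\alpha|,w}}$ is significant for every significant main coefficient $F_{i^*,\alpha}$.*

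*Proof.* By (1), uniformly in $\omega$,
$$\psi_\nu(\omega)\approx\sum_{i\text{ active}}\ \sum_{|\beta|\le J}F_{i,\beta}\prod_{\ell=1}^qf_{i\ell,\beta_\ell}(\omega_\ell),\tag{B.4}$$
where $f_{i\ell,a}$ is built from $(\bar\mu_{i\ell},\bar\sigma_{i\ell})$.

Apply Lemma B.1 to the distinct representatives used in coordinate 1 by the active clusters. The weight of a representative is the sum of the $N_i$ over the active clusters that use it. Keep only the clusters that use the selected representative. Repeat with coordinates $2,\dots,q$, each time among the clusters still kept.

Step $\ell$ provides an integer $b_\ell$ and divides the total weight by at least $2^{b_\ell}$. A single cluster $i^*$ remains at the end. With $b=\sum_\ell b_\ell$, it satisfies $2^bN_{i^*}\le2K$.

Given $\alpha$, take in coordinate $\ell$ the filter for $a=\alpha_\ell$, and let $\lambda$ be the tensor product of these filters. Its frequencies belong to $\Omega_{b+|\operatorname{supp}\alpha|,w}$.

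Apply $\lambda$ to (B.4). For a cluster discarded at step $\ell$, the $\ell$-th factor is negligible and the others are moderate. For the cluster $i^*$, only the term $\beta=\alpha$ survives. Hence $\lambda(\psi_\nu)\approx F_{i^*,\alpha}$. Since $\sum_\omega|\lambda_\omega|$ is moderate, the claim follows. ∎

### B.4 Proof of (B.1)

Suppose that no $M$ works, and choose a counterexample for each $M=n$. Take $h=2^{-w}$. Then $\|P-Q\|_{\Omega_{\rho_K,w}}/\varepsilon$ is negligible.

Since $P\ne Q$, Lemma 1 shows that for large $n$ the main coefficients of $P-Q$ are not all zero. Let $\nu$ be the positive multiple of $P-Q$ whose largest main coefficient has modulus 1. By (1) and Lemma 1, $\|\nu\|_{TV}$ is bounded. Therefore $\|\nu\|_{\Omega_{\rho_K,w}}$ is negligible.

Let $i^*$ and $b$ be given by Lemma B.2. Among the significant main coefficients of $F_{i^*}$, choose one whose index $\alpha$ has a support $S$ of smallest size. It suffices to show that
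$$b+|S|\le\rho_K,\tag{B.5}$$
since Lemma B.2 then makes $\|\nu\|_{\Omega_{\rho_K,w}}$ significant, a contradiction.

Set $z_\ell=0$ in $F_{i^*}$ for $\ell\notin S$. Divide by the largest modulus of a remaining main coefficient, which is significant. Along a subsequence, the result converges coefficientwise to a nonzero polynomial $F$, because the terms of degree above $J$ are negligible. Thus $F$ is an $N_{i^*}$-term limit.

By the choice of $S$, every main coefficient whose support is a proper subset of $S$ is negligible, and so vanishes in the limit. Hence $F$ is divisible by $\prod_{\ell\in S}z_\ell$.

If $b=0$, we use that at most $K$ of the terms come from $P$ and at most $K$ from $Q$. The polynomial $F$ is then $K$-tangent, so $|S|\le\rho_K$.

If $b\ge1$, we have $2^{b-1}N_{i^*}\le K$. By the doubling rule, $y_1\cdots y_bF$ is $K$-tangent, so $b+|S|\le\rho_K$.

This proves (B.5) in both cases. ∎

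### B.5 Proof of (B.2)

Again choose a counterexample for each $M=n$. This time take $h=2^{-w}\varepsilon/2\le2^{-w}$ and $\nu=P-Q$. Then $\|\nu\|_{\Omega_{s_K,w}}$ is negligible, while $\|\nu\|_{TV}=\varepsilon\ge h$ is significant.

Now $|c_k|\le1$ and every $\theta_k$ is negligible. So the coefficients $F_{i,0}$ are bounded, and all other main coefficients are negligible. By (1) and Lemma 1,
$$\varepsilon\le\sum_i\|F_i\|_*\approx\sum_i|F_{i,0}|,$$
so some cluster is active.

Lemma B.2 applies with $\alpha=0$. It shows that $\|\nu\|_{\Omega_{b,w}}$ is significant for some $b$ with $2^b\le2K$, that is, $b\le s_K$. This contradiction proves (B.2) and completes the proof of Theorem 5. ∎
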